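# Separable Legendre Functions, Polyhedral Constraints, and the Method of Random Bregman Projections

Claude

*Autonomous unpublished manuscript*

The method of random Bregman projections seeks a common point of finitely many closed convex sets in Euclidean space, each of which meets the interior of the domain of a Legendre function $f$. The convergence theorem of Bauschke and Borwein requires that the conjugate $f^*$ have open domain and that some solution lie in $\operatorname{dom} f$. We remove both requirements when $f$ is separable and the sets are polyhedra: the iterates are then always bounded, and they converge *if and only if* some solution lies in the closure of $\operatorname{dom} f$. We also extend the Bauschke–Borwein theorem to problems with an additional block of variables in which $f$ is an arbitrary separable Legendre function and the constraints are polyhedral. For non-separable $f$ and polyhedra with a common point in $\operatorname{int}(\operatorname{dom} f)$, it suffices that $\operatorname{dom} f^*$ have no corners. Two examples show that openness cannot be dropped in general.

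Keywords: Bregman projection, Burg entropy, convex feasibility problem, fixed point, Legendre function, polyhedron, separable function.

2020 Mathematics Subject Classification: Primary 90C25; Secondary 47H10, 52A41, 65K05.

## 1. Introduction

The *convex feasibility problem* asks for a point in

$$C:=C_1\cap\cdots\cap C_N,$$

where the $C_i$ are closed convex subsets of a Euclidean space. Bregman [5] proposed to solve it by successive projections with respect to the "distance"

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$

induced by a convex function $f$. The method is called *random* if the order of the sets is arbitrary, except that each set is used infinitely often. No probability is involved.

Censor and Reich [6] proved convergence for zone consistent Bregman functions. Bauschke and Borwein (Theorem 8.1 in [2]; see Fact 2.6 below) proved it for a large class of Legendre functions. All cases of their theorem require that

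$$\operatorname{dom} f^*\text{ is open}\qquad\text{and}\qquad C\cap\operatorname{dom} f\neq\emptyset .$$

The second condition supplies a point $c$ for which $D_f(c,\cdot)$ is finite and decreases along the iterates. The first is necessary for this function to have bounded lower level sets. The first condition excludes $\exp x$, $\ln(1+\exp x)$ and $\sqrt{1+x^2}$. The second excludes Burg's entropy whenever the constraints have nonnegative solutions but no strictly positive one.

Later work retains hypotheses of this kind. Bounded level sets are part of the definition of Kiwiel's B-functions [10], which he uses for linear constraints in arbitrary order. Bauschke, Borwein and Combettes [3] build on the monotonicity of $D_f(c,\cdot)$. Kostic and Salzo [11] assume that $\operatorname{dom} f^*$ is open and that $C$ meets $\operatorname{int}(\operatorname{dom} f)$. Pauwels [15] characterizes Bregman's boundary conditions for continuous Legendre functions with compact domain, where neither difficulty arises.

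*Our aim is to prove convergence when $D_f(c,\cdot)$ gives no bound on the iterates, and to find the exact condition for convergence when $f$ is separable and the sets are polyhedra.*

Section 2 collects the known facts we need.

Section 3 proves a fixed point theorem for a class of discontinuous maps. It takes over the role of $D_f(c,\cdot)$.

In Section 4, we study orbits. For separable $f$ and polyhedra, we bound the iterates independently of $f$, and we show that the steps tend to zero if $C$ meets $\operatorname{cl}(\operatorname{dom} f)$. A different argument handles non-separable functions whose conjugate domain has no corners.

Section 5 contains examples. The method can diverge for a separable function and two non-polyhedral sets in $\mathbb R^3$, and for a non-separable function and two subspaces of $\mathbb R^4$. In both cases $f$ is finite everywhere and $C\ne\emptyset$.

The main results are in Section 6. There, as always, each $C_i$ meets $\operatorname{int}(\operatorname{dom} f)$. For every separable Legendre function and all polyhedra, the method converges exactly when $C\cap\operatorname{cl}(\operatorname{dom} f)\neq\emptyset$ (Theorem 6.1). Theorem 6.3 contains the theorem of Bauschke and Borwein and relaxes its openness hypothesis for constraints that are partly or wholly polyhedral. For separable $f$ and affine constraints, Theorem 6.5 identifies the limit. Remarks 4.5 and 6.6 discuss the closest earlier work.

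In what follows,

$$E=\mathbb R^J,\text{ with the standard inner product }\langle\cdot,\cdot\rangle\text{ and norm }\|\cdot\|.$$

The $j$th coordinate of $x$ is $x(j)$, and $x[j,t]$ is the vector obtained from $x$ by replacing this coordinate with $t$. We write $\operatorname{cone}A$ for the set of nonnegative combinations of elements of $A$, with $\operatorname{cone}\emptyset=\{0\}$, and we put $t_+:=\max\{t,0\}$. Other notation follows Rockafellar [16].

## 2. Tools

### 2.1. Legendre functions

A closed convex proper function $f$ on $E$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom} f)\neq\emptyset$ and has no subgradient at any other point. It is *separable* if $f(x)=\sum_jf_j(x(j))$ with each $f_j$ Legendre on $\mathbb R$. In that case $f_j'$ is continuous and strictly increasing on the interval $\operatorname{int}(\operatorname{dom} f_j)$. It tends to $-\infty$ at a finite left endpoint and to $+\infty$ at a finite right endpoint.

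**Fact 2.1.** (Theorem 26.5 and Corollary 14.2.2 in [16]; Proposition 2.16 in [2]) *Suppose $f$ is Legendre.*

(i) *$f^*$ is Legendre, and $\nabla f:\operatorname{int}(\operatorname{dom} f)\to\operatorname{int}(\operatorname{dom} f^*)$ is a homeomorphism with inverse $\nabla f^*$.*

(ii) *If $c\in\operatorname{int}(\operatorname{dom} f)$, then $f^*-\langle c,\cdot\rangle$ has compact lower level sets.*

(iii) *If $f$ is super-coercive, i.e. $f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$, then $\operatorname{dom} f^*=E$.*

**Fact 2.2.** (Proposition 3.2 and Theorems 3.7 and 3.8 in [2]) *Suppose $f$ is Legendre and $c,y,x_k\in\operatorname{int}(\operatorname{dom} f)$.*

(i) $D_f(c,y)=f(c)+f^*(\nabla f(y))-\langle c,\nabla f(y)\rangle=D_{f^*}(\nabla f(y),\nabla f(c))$.

(ii) *If $x_k\to x$ and $(D_f(c,x_k))$ is bounded, then $x\in\operatorname{int}(\operatorname{dom} f)$ and $D_f(x,x_k)\to0$.*

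### 2.2. Bregman projections

**Fact 2.3.** (Theorem 3.12 and Proposition 3.16 in [2]) *Suppose $f$ is Legendre, $S$ is closed convex and meets $\operatorname{int}(\operatorname{dom} f)$, and $y\in\operatorname{int}(\operatorname{dom} f)$. Then $D_f(\cdot,y)$ has a unique minimizer $P_Sy$ over $S$. It is the only point $p\in S\cap\operatorname{int}(\operatorname{dom} f)$ with*

$$\langle\nabla f(y)-\nabla f(p),x-p\rangle\le0,\qquad\forall x\in S.$$

*Moreover, $D_f(c,p)+D_f(p,y)\le D_f(c,y)$ for all $c\in S\cap\operatorname{dom} f$.*

We refer to the following as **assumption (B)**:

- $f$ is Legendre on $E$, and $C_1,\dots,C_N$ are closed convex sets, each meeting $\operatorname{int}(\operatorname{dom} f)$;
- $r:\mathbb N\to\{1,\dots,N\}$ takes each value infinitely often;
- $y_0\in\operatorname{int}(\operatorname{dom} f)$ and $y_n:=P_{C_{r(n)}}y_{n-1}$ for $n\ge1$.

We then write $C:=\bigcap_iC_i$ and $u_n:=\nabla f(y_n)$. Assumption (B) allows $C$ to be empty.

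When the sets are polyhedra, we fix finite descriptions $C_i=\{x:\langle a,x\rangle\le b_{i,a},\ \forall a\in A_i\}$ and put $A:=\bigcup_iA_i$. Fact 2.3 and Farkas' lemma give

$$u_{n-1}-u_n\in\operatorname{cone}\{a\in A_{r(n)}:\langle a,y_n\rangle=b_{r(n),a}\}.\tag{1}$$

Consequently,

$$u_{n-1}-u_n\in\operatorname{cone}\{a\in A:\langle a,y_n-c\rangle\ge0\},\qquad\forall c\in C_{r(n)}.\tag{2}$$

### 2.3. The theorem of Bauschke and Borwein

**Definition 2.4.** (Definition 5.2 in [2]) Suppose $f$ is Legendre, and let $\Gamma:=\operatorname{dom} f\setminus\operatorname{int}(\operatorname{dom} f)$. Then $f$ is *Bregman/Legendre* if $\operatorname{dom} f^*$ is open and the following hold for all $x\in\Gamma$ and all sequences $(x_k)$, $(z_k)$ in $\operatorname{int}(\operatorname{dom} f)$:

- if $(D_f(x,z_k))$ is bounded, then so is $(z_k)$;
- if $(D_f(x,z_k))$ is bounded and $z_k\to z\in\operatorname{bd}(\operatorname{dom} f)$, then $D_f(z,z_k)\to0$;
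- if $x_k\to x$, $z_k\to z\in\Gamma$ and $D_f(x_k,z_k)\to0$, then $x=z$.

**Fact 2.5.** (Corollary 3.11, Remark 5.3, and Theorems 5.8 and 5.12 in [2])

(i) *$D_f(c,\cdot)$ has bounded lower level sets if $f$ is Bregman/Legendre and $c\in\operatorname{dom} f$. The same holds if $f$ is Legendre, $\operatorname{dom} f^*$ is open and $c\in\operatorname{int}(\operatorname{dom} f)$.*

(ii) *A Legendre function on $\mathbb R$ is Bregman/Legendre if and only if its conjugate has open domain.*

(iii) *A sum of Bregman/Legendre functions of separate blocks of variables is Bregman/Legendre on the product space.*

**Fact 2.6.** (Theorem 8.1 in [2]) *Suppose* (B) *and one of the following hold:*

(i) *$f$ is Bregman/Legendre and $C\cap\operatorname{dom} f\ne\emptyset$.*

(ii) *$\operatorname{dom} f^*$ is open and $C\cap\operatorname{int}(\operatorname{dom} f)\ne\emptyset$.*

*Then $(y_n)$ converges to some $\bar y\in C\cap\operatorname{dom} f$, and $D_f(\bar y,y_n)\to0$. In case* (ii), *$\bar y\in\operatorname{int}(\operatorname{dom} f)$.*

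The third case listed in [2], in which both domains are open, is contained in (ii).

## 3. A fixed point theorem

Let $Q\subseteq E$ be a *box*, i.e. a product of nonempty compact intervals. Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for the limit along it. Every real sequence has such a limit in $[-\infty,+\infty]$. Every sequence in $Q$ has one in $Q$, and it is a cluster point of the sequence.

**Definition 3.1.** A map $T:Q\to Q$ is *admissible* if there are a convex function $h:E\to\mathbb R$ and strictly increasing functions $\varphi_1,\dots,\varphi_J:\mathbb R\to\mathbb R$ such that

$$\big(\varphi_j((Tz)(j))\big)_{j=1}^J\in\partial h(z),\qquad\forall z\in Q.$$

In the next theorem, the data belonging to different maps need not be related in any way, and no continuity is assumed.

**Theorem 3.2.** *Suppose $T^1,T^2,\dots$ are admissible maps on $Q$, and let $Tz:=\operatorname{Lim}_kT^kz$. Then $T$ has a fixed point.*

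**Proof.** Let $h^k$ and $\varphi_j^k$ belong to $T^k$. For $z\in Q$, let $I_j(z)$ be the open interval with endpoints $z(j)$ and $(Tz)(j)$; it is empty if these agree. For $M\subseteq Q$, put $O_j(M):=\bigcup_{z\in M}I_j(z)$. Call a nonempty compact set $M\subseteq Q$ *stable* if, for all $z\in M$ and all $j$:

(S1) $z[j,t]\in M$ for every $t\in I_j(z)$.

(S2) If $z(j)$ lies in a connected component $G$ of $O_j(M)$, then $z[j,t]\in M$ for every $t\in G$.

The box $Q$ is stable. If $M'\subseteq M$, then each component of $O_j(M')$ lies in a component of $O_j(M)$. Hence the intersection of a chain of stable sets is stable, and Zorn's lemma yields a minimal stable set $M$. If every $O_j(M)$ is empty, then every point of $M$ is fixed. We therefore assume that some $O_{j_0}(M)$ is nonempty and derive a contradiction.

*Step 1: $M$ is a finite union of boxes.*

Let $\alpha_j$ and $\beta_j$ be the least and greatest values of $z(j)$ on $M$. By (S1), the open set $O_j(M)$ lies in $]\alpha_j,\beta_j[$.

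Let $t\in[\alpha_j,\beta_j[$, and suppose $O_j(M)$ contains no interval $]t,t+\epsilon[$ with $\epsilon>0$. The set $M':=\{z\in M:z(j)\le t\}$ is a nonempty compact proper subset of $M$, and $I_j(z)\subseteq\,]-\infty,t]$ for all $z\in M'$. Thus $M'$ inherits (S1) and (S2), contrary to minimality. So $O_j(M)$ contains some $]t,t+\epsilon[$. By symmetry, it contains some $]t-\epsilon,t[$ whenever $t\in\,]\alpha_j,\beta_j]$.

It follows that every point of the compact set $W_j:=[\alpha_j,\beta_j]\setminus O_j(M)$ is isolated. Hence $W_j$ is finite. The components of $O_j(M)$ are the open intervals between consecutive points of $W_j$; we call them *$j$-gaps*. A *cell* is a product whose $j$th factor is a point of $W_j$ or a $j$-gap, for each $j$. By (S2), $M$ is a union of cells. Since $M$ is closed, it also contains their closures.

*Step 2: Rescaling.*

Denote the midpoint of a gap $G$ by $s_G$. Let $\ell_j^k$ be a continuous function on $[\alpha_j,\beta_j]$ that is affine with slope $\varphi_j^k(s_G)$ on each $j$-gap $G$. Then

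$$\Psi^k(z):=\sum_j\ell_j^k(z(j))-h^k(z)$$

is concave on the closure of each cell. Let $F$ be the finite set of centres of the cells contained in $M$. It includes the vertices of these cells, because vertices are themselves cells. After adding a constant to $h^k$, we have $\min_F\Psi^k=0$.

Fix a $j_0$-gap $G_0$ and a point $t_0\in G_0$ with $t_0>s_{G_0}$. Put

$$\mu^k:=\max\Big\{\max_F\Psi^k,\ \varphi^k_{j_0}(t_0)-\varphi^k_{j_0}(s_{G_0})\Big\}>0 .$$

Concavity gives $\Psi^k\ge0$ on $M$. If $z\in M$ lies in a cell with centre $w$, it also gives $\Psi^k(z)\le2\Psi^k(w)-\Psi^k(2w-z)\le2\mu^k$. For $z\in M$ and for $t$ in a $j$-gap $G$, define

$$\Psi(z):=\operatorname{Lim}_k\frac{\Psi^k(z)}{\mu^k}\in[0,2],\qquad\sigma_j(t):=\operatorname{Lim}_k\frac{\varphi_j^k(t)-\varphi_j^k(s_G)}{\mu^k}\in[-\infty,+\infty].$$

On $G$, the function $\sigma_j$ is nondecreasing and vanishes at $s_G$. Since $F$ is finite,

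$$\min_F\Psi=0\qquad\text{and}\qquad\max\Big\{\max_F\Psi,\ \sigma_{j_0}(t_0)\Big\}=1.\tag{3}$$

The function $\Psi$ is concave on the closure $X$ of each cell of $M$. If $w\in X$ and $0<\epsilon<1$, then $(1-\epsilon)w+\epsilon X$ is a neighbourhood of $w$ in the box $X$, and $\Psi\ge(1-\epsilon)\Psi(w)$ there. There are finitely many cells, so $\Psi$ is lower semicontinuous on $M$.

Now let $z\in M$ and $t\in I_j(z)$, and let $G$ be the $j$-gap containing $I_j(z)$. For all $k$ in a member of the ultrafilter, $t$ lies strictly between $z(j)$ and $(T^kz)(j)$. For these $k$,

$$h^k(z[j,t])-h^k(z)\ge(t-z(j))\,\varphi_j^k((T^kz)(j))\ge(t-z(j))\,\varphi_j^k(t).$$

Also, $\ell_j^k(t)-\ell_j^k(z(j))=(t-z(j))\varphi_j^k(s_G)$. Therefore

$$\Psi(z[j,t])-\Psi(z)\le-(t-z(j))\,\sigma_j(t).\tag{4}$$

*Step 3: A stable set of minimizers.*

For a $j$-gap $G$ and $t\in\operatorname{cl}G$, put

$$\Theta_{j,G}(t):=\int_{s_G}^t\sigma_j(s)\,ds\in[0,+\infty].$$

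This function does not decrease as $t$ moves away from $s_G$. By monotone convergence, it is continuous from the side facing $s_G$. Hence it is lower semicontinuous.

Choose $\theta_j:[\alpha_j,\beta_j]\to\mathbb R$ so that $\theta_j-\min\{\Theta_{j,G},3\}$ is constant on $\operatorname{cl}G$ for each $j$-gap $G$; the constants can be fixed successively from left to right. Then

$$\Phi(z):=\Psi(z)+\sum_j\theta_j(z(j))$$

is real-valued and lower semicontinuous on $M$. Its set $M_1$ of minimizers is nonempty and compact.

*Claim: If $z\in M_1$ and $I_j(z)\neq\emptyset$, then $\sigma_j$ is finite and constant on $I_j(z)$, and $z[j,t]\in M_1$ for all $t\in I_j(z)$.*

By symmetry, assume $z(j)<(Tz)(j)$. Let $G$ be the $j$-gap containing $I_j(z)$. By (S1) and (S2), $z[j,s_G]\in M$. The inequality $\Phi(z)\le\Phi(z[j,s_G])$ gives $\min\{\Theta_{j,G}(z(j)),3\}\le2$, so $\Theta_{j,G}(z(j))\le2$.

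Fix $t\in I_j(z)$. The last bound shows that the negative part of $\sigma_j$ is integrable on $]z(j),t]$, and (4) shows that $\sigma_j(t)<+\infty$. Thus the nondecreasing function $\sigma_j$ is finite and integrable on $]z(j),t]$. The truncation at $3$ is inactive at $z(j)$, so $\theta_j(t)-\theta_j(z(j))\le\int_{z(j)}^t\sigma_j$. Adding (4), we obtain

$$0\le\Phi(z[j,t])-\Phi(z)\le\int_{z(j)}^t\big(\sigma_j(s)-\sigma_j(t)\big)\,ds\le0 .$$

Hence $z[j,t]\in M_1$, and $\sigma_j$ is constant on $]z(j),t]$. This proves the claim.

The claim gives (S1) for $M_1$. It also shows that $\sigma_j$ is locally constant on $O_j(M_1)$, and hence equals a finite constant on each component $G'$ of $O_j(M_1)$. If $G$ is the $j$-gap containing $G'$, then $\Theta_{j,G}$ is affine or identically $+\infty$ on $G'$. So $\theta_j$ is concave on $G'$.

Let $z\in M_1$ with $z(j)\in G'$. The points $z[j,t]$, $t\in G'$, lie in the cell of $z$. Thus $t\mapsto\Phi(z[j,t])$ is concave on the open interval $G'$ and attains its minimum there. It is therefore constant, which gives (S2) for $M_1$.

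*Step 4: The contradiction.*

By minimality, $M_1=M$. So each $\sigma_j$ is constant on each $j$-gap, and hence zero. Then each $\theta_j$ is constant. Since $\Phi$ is constant on $M$, so is $\Psi$. This contradicts (3). $\square$

**Definition 3.3.** Two finite families $(x_m)$ and $(v_m)$ in $E$ are *similarly ordered* if

$$x_l(j)<x_m(j)\iff v_l(j)<v_m(j),\qquad\forall l,m,j.$$

For example, if $f$ is separable Legendre, $x_m\in\operatorname{int}(\operatorname{dom} f)$ and $c\in E$, then $(x_m-c)$ and $(\nabla f(x_m))$ are similarly ordered.

**Corollary 3.4.** *For each $k$, let $(x_m^k)_m$ be a nonempty finite family in $Q$, and let $(L_m^k)_m$ be affine functions whose gradients are similarly ordered with $(x_m^k)_m$. For each $z\in Q$, select any index $m^k(z)$ that maximizes $m\mapsto L_m^k(z)$. Then some $z\in Q$ is a cluster point of the sequence $\big(x^k_{m^k(z)}\big)_k$.*

**Proof.** Piecewise linear interpolation gives strictly increasing functions $\varphi_j^k:\mathbb R\to\mathbb R$ that send $x_m^k(j)$ to $(\nabla L_m^k)(j)$ for all $m$. With $h^k:=\max_mL_m^k$, the map $T^kz:=x^k_{m^k(z)}$ is admissible. Apply Theorem 3.2. $\square$

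## 4. Orbits of Bregman projections

We first isolate a standard way of dealing with random order. It is used in [2], where it is credited to Flåm and Zowe [9], Tseng [17], and Elsner, Koltracht and Neumann [8].

**Proposition 4.1.** *Suppose* (B) *holds and $\bar y$ is a cluster point of $(y_n)$. Suppose further that whenever $n_k\to\infty$ and $y_{n_k}\to\bar y$:*

(a) *$y_{m_k}\to\bar y$ for all indices $m_k\ge n_k$ such that $\bar y\in C_{r(l)}$ for $n_k<l\le m_k$;*

(b) *$y_{n_k+1}\to\bar y$.*

*Then $\bar y\in C$ and $y_n\to\bar y$.*

**Proof.** Take a subsequence $y_{n_k}\to\bar y$. If $\bar y\notin C$, let $m_k\ge n_k$ be the least index with $\bar y\notin C_{r(m_k+1)}$. By (a) and then (b), $y_{m_k+1}\to\bar y$. But these points lie in the union of those $C_i$ that miss $\bar y$, and this union is closed. Hence $\bar y\in C$. Now (a) applies to every choice of $m_k\ge n_k$, so $y_n\to\bar y$. $\square$

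### 4.1. Separable functions

**Theorem 4.2.** ("the normals determine the bound") *For each finite set $A\subseteq E$ there is a constant $K=K(A)$ with the following property. If $\delta\ge0$, the families $x_0,\dots,x_n$ and $v_0,\dots,v_n$ are similarly ordered, and*

$$v_{m-1}-v_m\in\operatorname{cone}\{a\in A:\langle a,x_m\rangle\ge-\delta\},\qquad m=1,\dots,n,$$

*then $\max_m\|x_m\|\le K(\|x_0\|+\delta)$.*

**Proof.** Suppose not. After rescaling the points and $\delta$, we find data $(x_m^k)$, $(v_m^k)$, $\delta^k$ that satisfy the hypotheses, with

$$\max_m\|x_m^k\|=1,\qquad x_0^k\to0,\qquad\delta^k\to0.$$

Let $Q:=[-1,1]^J$ and $L_m^k:=\langle v_m^k,\cdot\rangle$. For $z\ne0$, select the least maximizing index. For $z=0$ every index is maximizing, and we select one with $\|x_m^k\|=1$.

Corollary 3.4 gives $z\in Q$ and a subsequence along which $x_{m}^k\to z$, where $m=m^k(z)$. The selection at $0$ rules out $z=0$. Since $x_0^k\to0$, we have $m\ge1$ for large $k$. Also, for large $k$, each $a\in A$ with $\langle a,z\rangle<0$ satisfies $\langle a,x_m^k\rangle<-\delta^k$. Hence $\langle v_{m-1}^k-v_m^k,z\rangle\ge0$. So $m-1$ is maximizing too, contrary to the selection. $\square$

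**Corollary 4.3.** *Suppose* (B) *holds, $f$ is separable, and the $C_i$ are polyhedra. Then $(y_n)$ is bounded. Moreover, if $n\le m$ and $c\in C_{r(l)}$ for $n<l\le m$, then*

$$\|y_m-c\|\le K(A)\,\|y_n-c\|.\tag{5}$$

**Proof.** By (1), Theorem 4.2 applies to the initial segments of $(y_l)$ and $(u_l)$, with any $\delta\ge0$ that bounds all $|b_{i,a}|$. By (2), it applies to $(y_l-c)_{l=n}^m$ and $(u_l)_{l=n}^m$ with $\delta=0$. $\square$

The point $c$ in (5) need not belong to $\operatorname{dom} f$. The same is true in the next result, so we cannot obtain it by summing the inequality in Fact 2.3.

**Theorem 4.4.** ("the steps vanish") *Suppose* (B) *holds, $f$ is separable, the $C_i$ are polyhedra, and there is a point $c\in C\cap\operatorname{cl}(\operatorname{dom} f)$. Then $y_n-y_{n-1}\to0$.*

**Proof.** By Corollary 4.3, the sequence lies in a box $Q$. Put $L_n(z):=\langle u_n,z-c\rangle$. Since $A$ is finite, (2) implies

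$$m_k\ge1,\ \ y_{m_k}\to z\quad\Longrightarrow\quad L_{m_k-1}(z)\ge L_{m_k}(z)\ \text{ for all large }k.\tag{6}$$

Assume the conclusion fails. Then there are indices $n_1<n_2<\cdots$ with $y_{n_k-1}\to p$ and $y_{n_k}\to q\ne p$.

*Claim: $(L_{n_k}(q))$ is bounded below.*

Consider the summand $u_{n_k}(j)(q(j)-c(j))$. It converges if $q(j)\in\operatorname{int}(\operatorname{dom} f_j)$. If $q(j)$ is the left endpoint of $\operatorname{dom} f_j$, then $u_{n_k}(j)\to-\infty$ and $q(j)\le c(j)$, so the summand is eventually nonnegative. The right endpoint is symmetric. This proves the claim.

Pass to a subsequence along which $(L_{n_k}(q))$ is monotone. By the claim, $\liminf_k(L_{n_{k+1}}(q)-L_{n_k}(q))\ge0$. Put $l_k:=n_{k+1}-1$. Then $y_{l_k}\to p$, and (6) yields

$$\liminf_k\big(L_{l_k}(q)-L_{n_k}(q)\big)\ge0.\tag{7}$$

Choose $j$ with $p(j)\ne q(j)$, and set

$$\tau:=\tfrac13(p(j)-q(j)),\qquad t:=q(j)+2\tau,\qquad d_k:=u_{l_k}(j)-f_j'(t).$$

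Here $t\in\operatorname{int}(\operatorname{dom} f_j)$. Since $f_j'$ is strictly increasing and $y_{l_k}(j)\to t+\tau$, we have $\liminf_kd_k\tau>0$. Introduce an auxiliary point and an auxiliary affine function:

$$x_*^k:=y_{l_k}[j,t]\in Q\cap\operatorname{int}(\operatorname{dom} f),\qquad L_*^k(z):=L_{l_k}(z)+d_k\big(q(j)+\tau-z(j)\big).$$

The gradient of $L_*^k$ is $\nabla f(x_*^k)$. So Corollary 3.4 applies to the lists

$$y_{n_k},\dots,y_{l_k},x_*^k\qquad\text{and}\qquad L_{n_k},\dots,L_{l_k},L_*^k,$$

where we always select the first maximizer in the list. We obtain $z\in Q$ and a subsequence along which the points selected at $z$ converge to $z$. Along a further subsequence, one of three cases always occurs.

*Case 1: The first entry is selected.* Then $z=q$. By (7), $L_*^k(q)=L_{l_k}(q)+d_k\tau>L_{n_k}(q)$ for large $k$. So the first entry is not a maximizer.

*Case 2: An entry $y_m$ with $n_k<m\le l_k$ is selected.* By (6), the preceding entry is also a maximizer for large $k$. So the selected entry is not the first maximizer.

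*Case 3: The auxiliary entry is selected.* Then $z(j)=t$, so $L_*^k(z)=L_{l_k}(z)-d_k\tau<L_{l_k}(z)$ for large $k$. So the auxiliary entry is not a maximizer.

Each case is contradictory. $\square$

**Remark 4.5.**

- For $f=\frac12\|\cdot\|^2$, the boundedness in Corollary 4.3 is known. It is due to Aharoni, Duchet and Wajnryb [1] for hyperplanes, to Meshulam [13] for affine subspaces, and to Bauschke and Tung [4] for polyhedra.
- For $f(x)=\sum_j\exp x(j)$, it is a discrete counterpart of boundedness and persistence for reaction networks; see Craciun's toric differential inclusions [7] and the OpenAI preprint [14].
- The proof in [14], of which Section 3.1 of [12] gives an account, traps a trajectory by finitely many affine functions. Their active slopes approximate the rescaled logarithm of the state, within a tolerance that depends on the slope. That idea suggested Corollary 3.4 and the function $V$ in Theorem 4.8. Theorem 3.2 allows arbitrary strictly increasing functions in place of exponentials.

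### 4.2. Non-separable functions

**Proposition 4.6.** *Suppose* (B) *holds and $C\cap\operatorname{int}(\operatorname{dom} f)\ne\emptyset$. Then either $\|y_n\|\to+\infty$, or $(y_n)$ converges to a point of $C\cap\operatorname{int}(\operatorname{dom} f)$.*

**Proof.** For every Legendre function $g$,

$$x_k\to x\in\operatorname{int}(\operatorname{dom} g),\ \ D_g(z_k,x_k)\to0\quad\Longrightarrow\quad z_k\to x.\tag{8}$$

Indeed, otherwise $\|z_k-x_k\|\ge\epsilon$ along a subsequence, where $\epsilon>0$ is so small that the closed $\epsilon$-ball about $x$ lies in $\operatorname{int}(\operatorname{dom} g)$. Let $w_k$ be the point of the segment $[x_k,z_k]$ at distance $\epsilon$ from $x_k$. By convexity, $D_g(w_k,x_k)\to0$. A cluster point $w$ of $(w_k)$ then satisfies $D_g(w,x)=0$ and $\|w-x\|=\epsilon$, contrary to strict convexity.

Now fix $c\in C\cap\operatorname{int}(\operatorname{dom} f)$. By Fact 2.3, $(D_f(c,y_n))$ is nonincreasing and $D_f(y_{n+1},y_n)\to0$. If $\|y_n\|\not\to+\infty$, there is a cluster point $\bar y$, and it lies in $\operatorname{int}(\operatorname{dom} f)$ by Fact 2.2(ii).

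Condition (b) of Proposition 4.1 follows from (8). For indices as in condition (a), Facts 2.2 and 2.3 give

$$D_{f^*}(u_{m_k},\nabla f(\bar y))=D_f(\bar y,y_{m_k})\le D_f(\bar y,y_{n_k})\to0.$$

By (8) for $f^*$, we get $u_{m_k}\to\nabla f(\bar y)$, and hence $y_{m_k}\to\bar y$. So Proposition 4.1 applies. $\square$

**Definition 4.7.** A *corner* of a convex set $U$ with nonempty interior is a point $w\in U$ at which the normal cone of $U$ contains two different unit vectors.

Open convex sets, closed balls and closed halfspaces have no corners.

**Theorem 4.8.** ("no corners, no escape") *Suppose* (B) *holds, the $C_i$ are polyhedra, $C\cap\operatorname{int}(\operatorname{dom} f)\ne\emptyset$, and $\operatorname{dom} f^*$ has no corners. Then $\|y_n\|\not\to+\infty$.*

**Proof.** Assume $\|y_n\|\to+\infty$. By Facts 2.1(ii), 2.2(i) and 2.3, the sequence $(u_n)$ lies in a compact subset of $\operatorname{dom} f^*$. Let $\Omega$ be its set of cluster points.

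Suppose $u_{n_k}\to w\in\Omega$, where $n_k\to\infty$. For $v\in\operatorname{dom} f^*$ we have $\langle y_n,v-u_n\rangle\le f^*(v)-f^*(u_n)$, and the right side is bounded above. So every cluster point of $(y_{n_k}/\|y_{n_k}\|)$ is a unit normal to $\operatorname{dom} f^*$ at $w$. There is only one such normal, which we call $\nu(w)$. Thus

$$y_{n_k}/\|y_{n_k}\|\to\nu(w).\tag{9}$$

Since $u_n\in\operatorname{int}(\operatorname{dom} f^*)$, we also have $\langle\nu(w),w-u_n\rangle>0$ for all $n$.

*Claim: For each $w\in\Omega$ there is $\rho(w)>0$ such that*

$$n\ge1/\rho(w),\ \ \langle\nu(w),w-u_n\rangle<\rho(w)\quad\Longrightarrow\quad\langle\nu(w),u_{n-1}-u_n\rangle=0 .$$

Otherwise the equality fails along a subsequence with $\langle\nu(w),w-u_{n_k}\rangle\to0$ and $u_{n_k}\to w'\in\Omega$. Then $\nu(w)$ is also a normal at $w'$, so $y_{n_k}/\|y_{n_k}\|\to\nu(w)$ by (9). Hence $|\langle a,y_{n_k}\rangle|\to+\infty$ for every $a\in A$ that is not orthogonal to $\nu(w)$. For large $k$, such $a$ do not occur in (1), and the equality holds after all. This proves the claim.

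Fix $w_0\in\Omega$. The claim remains true when $\rho(w)$ is decreased, so we may assume $\rho(w)\le\rho(w_0)$ for all $w$. Put

$$L_w(u):=\rho(w)-\langle\nu(w),w-u\rangle.$$

The open halfspaces $\{L_w>0\}$ cover the compact set $\Omega$. Choose a finite subcover indexed by a set $\Omega_0$ containing $w_0$, and let $V:=\max_{w\in\Omega_0}L_w$.

For large $n$ we have $V(u_n)>0$. If $w\in\Omega_0$ attains this maximum, the claim gives

$$V(u_n)=L_w(u_n)=L_w(u_{n-1})\le V(u_{n-1}).$$

So $(V(u_n))$ is eventually nonincreasing. All its terms are less than $\rho(w_0)$, and $w_0$ is a cluster point of $(u_n)$. Therefore $V(w_0)<\rho(w_0)=L_{w_0}(w_0)$, contrary to the definition of $V$. $\square$

## 5. Examples

### 5.1. Problems not covered by Fact 2.6

**Example 5.1.** The following Legendre functions on $\mathbb R$ have conjugates whose domains are not open (compare Examples 6.3–6.6 in [2]). Each may be used as a summand $f_j$ in Theorem 6.1.

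| $f(x)$ | $\operatorname{dom} f$ | $\operatorname{dom} f^*$ |
|---|---|---|
| $\exp x$ | $\mathbb R$ | $[0,+\infty[$ |
| $\ln(1+\exp x)$ | $\mathbb R$ | $[0,1]$ |
| $\sqrt{1+x^2}$ | $\mathbb R$ | $[-1,1]$ |
| $x^{-p}$, $p>0$ | $]0,+\infty[$ | $]-\infty,0]$ |

For $f(x)=\sqrt{1+\|x\|^2}$ on $E$, the set $\operatorname{dom} f^*$ is the closed unit ball, which has no corners.

For Burg's entropy $-\ln x(1)-\ln x(2)$, the lines $x(1)+x(2)=1$ and $x(1)=1$ both meet the domain. Their common point lies only in its closure.

### 5.2. Two divergent orbits

**Example 5.2.** ("separability alone is not enough") On $\mathbb R^3$, let

$$f(x):=\tfrac12x(1)^2+\tfrac12x(2)^2+\tfrac16\,4^{-x(3)}.$$

This function is separable Legendre, and $\operatorname{dom} f^*$ is a closed halfspace. There are two intersecting closed convex sets and an orbit of alternating Bregman projections onto them with $\|y_n\|\to+\infty$.

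**Proof.** For $n\ge0$, put $y_n:=(2^{-n},0,n)$ if $n$ is odd and $y_n:=(0,2^{-n},n)$ if $n$ is even. Let $c:=(-1,-1,0)$. Let $C_1$ be the closed convex hull of $c$ and the odd terms, and $C_2$ that of $c$ and the even terms. For odd $n$,

$$d_n:=\nabla f(y_{n-1})-\nabla f(y_n)=(-2^{-n},\,2^{1-n},\,-4^{-n}\ln2).$$

Since $2^s\ge1+s\ln2$ for all real $s$, we get, for odd $m$,

$$\langle d_n,y_m-y_n\rangle=4^{-n}\big(1+(n-m)\ln2-2^{n-m}\big)\le0,$$

$$\langle d_n,c-y_n\rangle=4^{-n}\big(1+n\ln2-2^n\big)\le0.$$

By Fact 2.3, $y_n=P_{C_1}y_{n-1}$. Exchanging the first two coordinates gives $y_n=P_{C_2}y_{n-1}$ for even $n\ge2$. $\square$

**Example 5.3.** ("polyhedrality alone is not enough") Let $C_1:=\mathbb R^2\times\{0\}$ and $C_2:=\{0\}\times\mathbb R^2$. There are a Legendre function $f$, finite on all of $\mathbb R^4$, and an orbit of alternating Bregman projections onto these subspaces with $\|y_n\|\to+\infty$.

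**Proof.** We construct $g=f^*$. Let $\psi(s,t):=\frac12(s+1)^2+t\ln t-t$ on $\mathbb R\times[0,+\infty[$, and let $g_0(p,q):=\psi(p)+\psi(q)$ on $\mathbb R^2\times\mathbb R^2$. Then $g_0$ is Legendre and super-coercive. Put $U:=\operatorname{int}(\operatorname{dom} g_0)$.

For $n\ge0$, let $s_n:=2^{-n-6}$, $\pi_n:=(s_n,s_n^2)$ and $\eta_n:=(2s_n,-1)$. Then $\langle\eta_n,\pi_l-\pi_n\rangle=-(s_l-s_n)^2$. With numbers $R_n>0$ still to be chosen, define

$$\begin{aligned}u_n&:=(\pi_n,\pi_{n+1}),& y_n&:=(R_n\eta_n,0)&&\text{for odd }n,\\ u_n&:=(\pi_{n+1},\pi_n),& y_n&:=(0,R_n\eta_n)&&\text{for even }n.\end{aligned}$$

For odd $n$, we have $y_n\in C_1$ and $u_{n-1}-u_n\in C_1^\perp$. For even $n\ge2$, the same holds with $C_2$. By Facts 2.1 and 2.3, it suffices to find $R_n\to+\infty$ and a super-coercive Legendre function $g$ with $\nabla g(u_n)=y_n$ for all $n$.

Put $v_n:=y_n-\nabla g_0(u_n)$. For $n\ge1$ and $s:=s_{n+1}\le2^{-8}$,

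$$\langle v_n,u_{n-1}-u_n\rangle=-\langle\nabla\psi(\pi_{n+1}),\pi_{n-1}-\pi_{n+1}\rangle=-3s(1+s+10s\ln s)<0.$$

For $m\notin\{n-1,n\}$, we have $\langle y_n,u_m-u_n\rangle\le-R_ns_n^2/4$. Since $(u_m)$ is bounded, we can choose $R_n\ge(n+1)(1+\|\nabla g_0(u_n)\|)$ and $\epsilon_n\in\,]0,1]$ such that

$$\langle v_n,u_m-u_n\rangle\le-\epsilon_n,\qquad\forall m\ne n.$$

Define the closed convex function

$$\chi(u):=\sum_{n\ge0}\frac1{2\epsilon_n}\big(\langle v_n,u-u_n\rangle+\epsilon_n\big)_+^2 .$$

We have $u_n\to0$. Moreover, $v_n/R_n$ tends to $(0,-1,0,0)$ along odd $n$ and to $(0,0,0,-1)$ along even $n$. Hence $\langle v_n,u-u_n\rangle\to-\infty$ uniformly on compact subsets of $U$, and the sum is locally finite on $U$. So $\chi$ is differentiable on $U$, and $\nabla\chi(u_n)=v_n$.

Let $g:=g_0+\chi$. This function is closed and super-coercive, and it is differentiable and strictly convex on $\operatorname{int}(\operatorname{dom} g)=U$. By the sum rule (Theorem 23.8 in [16]), $\partial g=\partial g_0+\partial\chi$ is empty outside $U$. Thus $g$ is Legendre, and $\nabla g(u_n)=y_n$. $\square$

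## 6. The method of random Bregman projections

**Theorem 6.1.** *Suppose* (B) *holds, $f$ is separable, and $C_1,\dots,C_N$ are polyhedra. Then $(y_n)$ is bounded, and*

$$(y_n)\text{ converges}\quad\Longleftrightarrow\quad C\cap\operatorname{cl}(\operatorname{dom} f)\ne\emptyset .$$

*In this case the limit $\bar y$ belongs to $C\cap\operatorname{cl}(\operatorname{dom} f)$, and*

$$\|y_n-\bar y\|\le(1+K)\operatorname{dist}(y_n,C),\qquad\forall n,$$

*where $K$ depends only on the set $A$ of constraint normals.*

**Proof.** Boundedness is part of Corollary 4.3.

"$\Rightarrow$": The sequence lies in $\operatorname{dom} f$ and visits each closed set $C_i$ infinitely often. So its limit lies in $C\cap\operatorname{cl}(\operatorname{dom} f)$.

"$\Leftarrow$": Let $\bar y$ be a cluster point. Condition (a) of Proposition 4.1 follows from (5) with $c=\bar y$, and condition (b) follows from Theorem 4.4. Hence $y_n\to\bar y$.

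Finally, let $c\in C$ be the point nearest to $y_n$. Letting $m\to\infty$ in (5) gives $\|\bar y-c\|\le K\|y_n-c\|$, and the triangle inequality gives the estimate. $\square$

Next we combine separable variables with variables of the kind treated in [2].

**Definition 6.2.** The problem *splits* if the coordinates can be divided into two blocks, $x=(x',x'')\in E'\times E''$, so that

$$f(x)=f_0(x')+g(x''),$$

$$C_i=\{x:\ x'\in C_i'\ \text{ and }\ \langle a,x''\rangle+\psi_{i,a}(x')\le0,\ \forall a\in A_i\}.$$

Here $f_0$ is Legendre, $g$ is separable Legendre, each $C_i'\subseteq E'$ is closed convex, each $A_i\subseteq E''$ is finite, and each $\psi_{i,a}:E'\to\mathbb R$ is convex. Either block may be absent. If the first is absent, conditions on $f_0$ are void.

**Theorem 6.3.** *Suppose* (B) *and one of the following hold:*

(i) *The problem splits, $f_0$ is Bregman/Legendre, and $C\cap\operatorname{dom} f\ne\emptyset$.*

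(ii) *The problem splits, $\operatorname{dom} f_0^*$ is open, and $C\cap\operatorname{int}(\operatorname{dom} f)\ne\emptyset$.*

(iii) *The $C_i$ are polyhedra, $\operatorname{dom} f^*$ has no corners, and $C\cap\operatorname{int}(\operatorname{dom} f)\ne\emptyset$.*

*Then $(y_n)$ converges to some $\bar y\in C\cap\operatorname{dom} f$, and $D_f(\bar y,y_n)\to0$. In cases* (ii) *and* (iii), *$\bar y\in\operatorname{int}(\operatorname{dom} f)$.*

**Proof.** (i), (ii): Choose $c\in C\cap\operatorname{dom} f$, with $c\in\operatorname{int}(\operatorname{dom} f)$ in case (ii). By Fact 2.3,

$$D_{f_0}(c',y_n')\le D_f(c,y_n)\le D_f(c,y_0).$$

So $(y_n')$ is bounded, by Fact 2.5(i). Finite convex functions are continuous; hence there is $\delta\ge0$ with $\psi_{i,a}(y_n')\le\delta$ for all $i,a,n$.

The point $y_n''\in\operatorname{int}(\operatorname{dom} g)$ minimizes $D_g(\cdot,y_{n-1}'')$ over the polyhedron

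$$\{x'':\langle a,x''\rangle\le-\psi_{r(n),a}(y_n'),\ \forall a\in A_{r(n)}\}.$$

As in (1), it follows that

$$\nabla g(y_{n-1}'')-\nabla g(y_n'')\in\operatorname{cone}\Big\{a\in\bigcup_iA_i:\langle a,y_n''\rangle\ge-\delta\Big\}.$$

By Theorem 4.2, there is $R>\sup_n\|y_n''\|$.

Replace each summand $g_j$ of $g$ by

$$\tilde g_j(t):=g_j(t)+(|t|-R)_+^2,$$

and let $\tilde f$ be the resulting function on $E$. Each $\tilde g_j$ is Legendre and has the same domain as $g_j$. It is super-coercive because $g_j$ has an affine minorant, so its conjugate is finite on $\mathbb R$. In case (i), $\tilde f$ is therefore Bregman/Legendre by Fact 2.5(ii),(iii). In case (ii), $\operatorname{dom}\tilde f^*=\operatorname{dom} f_0^*\times E''$ is open.

The functions $f$ and $\tilde f$ agree on the open set $\{x:\|x''\|<R\}$, which contains the closure of the orbit. In particular, $\nabla\tilde f(y_n)=\nabla f(y_n)$ for all $n$. By the characterization in Fact 2.3, $(y_n)$ is also the orbit generated by $\tilde f$. Fact 2.6 for $\tilde f$ now gives all the assertions, since $D_f(\bar y,y_n)=D_{\tilde f}(\bar y,y_n)$.

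(iii): Combine Proposition 4.6 with Theorem 4.8. The limit lies in $\operatorname{int}(\operatorname{dom} f)$, so $D_f(\bar y,y_n)\to0$ by continuity. $\square$

A linear embedding extends Theorem 6.1 to many non-separable functions. These include the logarithmic barrier of any polytope with nonempty interior.

**Corollary 6.4.** *Suppose* (B) *holds, the $C_i$ are polyhedra, and $f=g\circ H$. Here $g$ is separable Legendre on $\mathbb R^L$, and $H:E\to\mathbb R^L$ is an injective linear map whose range meets $\operatorname{int}(\operatorname{dom} g)$. Then $(y_n)$ is bounded, and it converges if and only if $C\cap\operatorname{cl}(\operatorname{dom} f)\ne\emptyset$.*

**Proof.** By Theorem 6.7 in [16], the interior and the closure of $\operatorname{dom} f$ are the preimages under $H$ of those of $\operatorname{dom} g$. The sets $HC_i$ are polyhedra with intersection $HC$, and $D_f(x,y)=D_g(Hx,Hy)$. So $(Hy_n)$ is an orbit for $g$ and these polyhedra. Apply Theorem 6.1. $\square$

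For affine constraints we can identify the limit, even when $f$ is identically $+\infty$ on $C$. The next result is the counterpart of Theorem 8.4 in [2].

**Theorem 6.5.** *Suppose* (B) *holds, $f$ is separable, the $C_i$ are affine subspaces, and $Z:=C\cap\operatorname{cl}(\operatorname{dom} f)\ne\emptyset$. Let $S$ be the set of coordinates that are not constant on $Z$. Then $(y_n)$ converges to the unique minimizer over $Z$ of*

$$x\mapsto\sum_{j\in S}D_{f_j}(x(j),y_0(j)).$$

*In particular, the limit does not depend on $r$.*

**Proof.** Theorem 6.1 gives $y_n\to\bar y\in Z$. By Fact 2.3, each $u_n-u_{n-1}$ is orthogonal to $C-C$. Hence

$$\sum_{j\in S}\big(u_n(j)-u_0(j)\big)\big(x(j)-\bar y(j)\big)=0,\qquad\forall x\in Z.\tag{10}$$

By averaging finitely many points of $Z$, we find $x\in Z$ with $x(j)\in\operatorname{int}(\operatorname{dom} f_j)$ for all $j\in S$. For this $x$, the $j$th term of (10) tends to $-\infty$ if $\bar y(j)$ is an endpoint of $\operatorname{dom} f_j$, and it converges otherwise. Hence $\bar y(j)\in\operatorname{int}(\operatorname{dom} f_j)$ for all $j\in S$.

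We may therefore pass to the limit in (10) for every $x\in Z$. Expanding the Bregman distances, we obtain

$$\sum_{j\in S}D_{f_j}(x(j),y_0(j))=\sum_{j\in S}D_{f_j}(x(j),\bar y(j))+\sum_{j\in S}D_{f_j}(\bar y(j),y_0(j)).$$

The last sum is finite, and the middle sum is positive unless $x=\bar y$. $\square$

**Remark 6.6.**

- If the second block in Definition 6.2 is absent, Theorem 6.3(i),(ii) is exactly Fact 2.6, which our proof uses. The extension consists in the second block, where nothing is assumed about $\operatorname{dom} g^*$.
- For polyhedra, Theorem 6.3(iii) strictly weakens the openness hypothesis of Fact 2.6(ii), which is also the standing hypothesis in [11]. The function $\sqrt{1+\|x\|^2}$ shows the difference.
- For separable functions and polyhedra, the condition in Theorem 6.1 cannot be weakened, since it is necessary.
- By Example 5.2, the polyhedra in Theorems 6.1 and 6.3(iii) cannot be replaced by arbitrary closed convex sets. By Example 5.3, neither separability in Theorem 6.1 nor the absence of corners in Theorem 6.3(iii) can simply be omitted.
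- The constant $K$ comes from a compactness argument. We obtain neither an explicit value for it nor a rate of convergence.
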